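# Multiplicative Correction of a Log-Concave Start: Density Estimation in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a density on $\mathbb R^d$, $d\ge2$, written as a parametric start times an unknown correction factor. The start may be any log-concave density. Suppose that the truth has bounded relative entropy with respect to the start, and bounded relative Fisher information in units of the start's spectral gap. We prove that $d^{O(1/\varepsilon^2)}$ observations then suffice for $L_1$ error $\varepsilon$. Unknown parameters in the start cost only a bracketing entropy term. As $d\to\infty$, the exponent has the optimal order for all isotropic log-concave starts whose gap stays bounded away from zero. In contrast, linear estimators with a nonnegative kernel need exponentially many observations for every isotropic log-concave start. The proof rests on a bound for the diffusion kernel of the start at typical points. This bound also shows that Lipschitz functions have polynomial metric entropy, at fixed accuracy, under all log-concave laws with gap bounded below.

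*Key words and phrases:* semiparametric density estimation, parametric start, asymmetric kernel, curse of dimensionality, log-concavity.

*JEL Classification:* C13, C14.

## 1 Introduction

An insurer records many kinds of claims for each client, and a household survey records many components of income. Their joint distribution is usually described by a parametric model. Such a model is unlikely to be exact, but unrestricted smoothing in many dimensions requires far more data than are available.

Hjort and Glad (1995) proposed to keep the model as a start and to estimate a multiplicative correction nonparametrically. They expected the method to be especially helpful in higher dimensions. Hagmann and Scaillet (2003) combined it with local modelling and the asymmetric kernels of Chen (2000), for loss and income distributions, and left the multivariate case open. In both papers the start changes the constant in the bias. It is natural to ask whether it can change the way in which the required sample size grows with the dimension.

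We show that it can, for every log-concave start. After taking logarithms of the data, this covers the gamma, lognormal, Weibull and Pareto models. Let $L\ge1$ bound the discrepancy between truth and start, defined in Section 2 through relative entropy, transport distance and Fisher information. For a known start we obtain an $L_1$ risk of order at most
$$\sqrt{L\log d/\log n}.$$
The correction may depend on all coordinates and on interactions of every order. If the start is isotropic with spectral gap bounded below, this rate, truncated at one, is minimax for large $d$ and $d\le n\le\exp(d^{1/3})$. For the same starts, subexponential sample sizes allow consistent estimation if and only if $L=o(d)$.

Minimax bounds for smoothness classes in growing dimension are given by McDonald (2017). Structural assumptions that reduce the effective dimension are reviewed by Vandermeulen, Tai and Aragam (2024). The preprint [23] uses smooth perturbations of a Gaussian law to compare distribution estimation with score estimation.

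The closest work is that of Bizeul and Klartag (2025) on Lipschitz regression with a log-concave design. They obtain the squared error rate $\log d/\log n$ when polynomials approximate Lipschitz functions as well as they do under the Gaussian law. They also prove entropy lower bounds, of which our first lower bound is a counterpart for densities. For strongly log-concave laws, the approximation that we need follows from the spectral comparison of Milman (2018). To our knowledge, no comparable upper bound was available for general log-concave laws. These need have neither product structure nor positive curvature, and their spectrum need not be discrete. Theorem 1 supplies such a bound and is our main mathematical contribution.

Section 2 sets out the framework. Section 3 studies an asymmetric kernel generated by the start. Section 4 gives the estimator, its risk, lower bounds and examples. Section 5 concludes, and the appendix contains the proofs.

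## 2 Multiplicative bias correction

Let $X_1,\dots,X_n$, $n\ge3$, be independent with density $f$ on $\mathbb R^d$. Given a start $g$, write $f=gr$. The estimator of Hjort and Glad with kernel $K$ is
$$\hat f(x)=g(x)\,\frac1n\sum_{i=1}^n\frac{K(x,X_i)}{g(X_i)}.\tag{2.1}$$

Throughout, $c$ and $C$ are positive universal constants whose values may change. Matrix norms are Hilbert–Schmidt unless stated otherwise. Put
$$\|u\|_g^2=\int u^2g,\qquad \mathcal E_g(u)=\int|\nabla u|^2g .$$
Let $H^1(g)$ be the closure of $C_b^1(\mathbb R^d)$ for the squared norm $\|u\|_g^2+\mathcal E_g(u)$. For log-concave $g$ this is the usual weighted Sobolev space, see Barthe and Klartag (2020).

The *spectral gap* $\lambda(g)$ is the largest $\lambda$ for which the Poincaré inequality
$$\lambda\operatorname{Var}_g(u)\le\mathcal E_g(u)$$
holds on $H^1(g)$. It is positive for every log-concave density. Call $g$ *isotropic* if it has mean zero and identity covariance. An isotropic log-concave density with $d\geq2$ satisfies $c/\log d\le\lambda(g)\le1$ (Klartag, 2023). Kannan, Lovász and Simonovits (1995) asked for a universal lower bound. We keep $\lambda(g)$ explicit, so our results do not depend on that question.

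We compare $f$ and $g$ through
$$H(f|g)=\int f\log r,\qquad W(f,g)=\sup_{\operatorname{Lip}(u)\le1}\int u\,(f-g),\qquad I(f|g)=4\mathcal E_g(\sqrt r).$$
For smooth positive $r$, the last quantity equals $\int|\nabla\log r|^2f$. Define the *discrepancy*
$$\Delta(f,g)=H(f|g)+\lambda(g)\,W(f,g)^2+\frac{I(f|g)}{\lambda(g)},\tag{2.2}$$
with $\Delta=\infty$ unless $f=gr$ and $\sqrt r\in H^1(g)$. It is invariant under a common dilation of $f$ and $g$.

For a Gaussian start, the logarithmic Sobolev and transport inequalities give $\Delta\le\frac52 I/\lambda$, so only the Fisher information matters. For any start, the exponential concentration implied by the Poincaré inequality gives $\lambda W^2\le C(1+H)^2$. Thus $\Delta$ is bounded whenever $H$ and $I/\lambda$ are. See Bakry, Gentil and Ledoux (2014) for these inequalities.

The minimax risk around $g$ is
$$R_n(g,L)=\inf_{\hat f}\ \sup_{f:\,\Delta(f,g)\le L}E_f\|\hat f-f\|_1 .$$

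## 3 An asymmetric kernel generated by the start

Call $g=e^{-V}$ *regular* if $V$ is convex and smooth on $\mathbb R^d$, and each derivative of order at least two is bounded. Regularity is needed only for Proposition 1. Consider the diffusion
$$dY_t^x=-\nabla V(Y_t^x)\,dt+\sqrt2\,dB_t,\qquad Y_0^x=x.\tag{3.1}$$
Denote its generator by $\mathcal L$, its semigroup by $P_t$, and its transition density by $K_t(x,y)=p_t(x,y)g(y)$. The shape of $K_t$ varies with $x$, and $t$ acts as a smoothing parameter. Such kernels were used for density estimation by Botev, Grotowski and Kroese (2010).

With this kernel, the correction factor in (2.1) is $n^{-1}\sum_ip_t(x,X_i)$. When $f=g$, its variance is at most $n^{-1}\|p_t(x,\cdot)\|_g^2$. The next result shows that this norm is bounded at typical points once $t$ is of order $\log d$.

**Proposition 1.** *Let $g$ be regular with $\lambda(g)\ge1$, and let $t>0$. There is a $1$-Lipschitz function $w\ge0$ such that $\int wg\le\sqrt{2d}\,e^{-t/4}$ and*
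$$\|p_{6t}(x,\cdot)\|_g^2\le12\exp\left\{\frac{(w(x)+2)^2}{3t}\right\}\qquad\text{for all }x.\tag{3.2}$$

Smoothing for a time of order $\log d$ creates a large bias. However, it damps the spectral components below level $k$ by a factor of at most $d^{Ck}$. Undoing the bias on these components therefore has a polynomial cost. The following theorem makes this precise.

**Theorem 1.** *Let $g$ be any log-concave density on $\mathbb R^d$, let $\lambda=\lambda(g)$, and let $k\ge1$. There are a $\sqrt\lambda$-Lipschitz function $\psi$ with $\int\psi g=0$, and a linear space $\mathcal S\subset L_2(g)$ of functions vanishing outside $A=\{\psi<\sqrt k\}$, such that*
$$\log\dim\mathcal S\le Ck\log(e+d/k)\tag{3.3}$$
*and*
$$\inf_{v\in\mathcal S}\|u1_A-v\|_g^2\le\frac{2\,\mathcal E_g(u)}{\lambda k}\qquad\text{for all }u\in H^1(g).\tag{3.4}$$

By the Poincaré inequality, $A^c$ has probability at most $1/k$ under $g$. The restriction to $A$ cannot be removed. For the exponential density on the half-line and a fixed smooth bump $\phi$, the functions $e^{x/2}\phi(x-m)$ include an infinite orthogonal family with constant norm and constant energy.

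## 4 Multiplicative correction of a log-concave start

### 4.1 Definition of the estimator

Let $\mathcal G$ be a family of log-concave densities. Suppose that it can be divided into finitely many cells so that the pointwise infimum $\underline g$ of each cell has integral at least $1-1/n$. Let $N_n$ be the number of cells. This is a one-sided bracketing number, and $N_n=1$ for a known start.

An infimum of log-concave functions is log-concave. Each cell therefore has a log-concave representative $g_*=\underline g/\int\underline g$. Put
$$\rho_{n,d}=\frac{\log(e+d/\log n)}{\log n},\qquad k_n=\frac{c_0}{\rho_{n,d}},$$
where $c_0\le1$ is a small universal constant fixed in Section 6.3.

We form a finite list of candidate densities $f_j$ with weights $\pi_j$. Each $g_*$ is a candidate with weight $1/(2N_n)$. If $k_n\ge1$, we also apply Theorem 1 to $g_*$ with $k=k_n$, and take a minimal $k_n^{-1/2}$-net of the ball of radius $\sqrt2$ in $\mathcal S$. Each nonzero $v$ in the net gives the corrected density
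$$g_*(x)\,v(x)^2/\|v\|_{g_*}^2.$$
The corrected densities of a cell share a further weight $1/(2N_n)$ equally.

We select a candidate by a weighted form of the minimum distance method of Yatracos (1985), see also Devroye and Lugosi (2001). Let $F_j$ be the law with density $f_j$ and $\mathbb P_n$ the empirical measure. Put $B_{jl}=\{f_j>f_l\}$ and $e_j=\sqrt{\log(1/\pi_j)/(2n)}$. The estimator $\tilde f$ is the first candidate that minimizes
$$D_j=e_j+\max_l\big\{|F_j(B_{jl})-\mathbb P_n(B_{jl})|-e_l\big\}.\tag{4.1}$$
It is a probability density, and it uses no bound on the discrepancy.

### 4.2 Risk properties

**Theorem 2.** *For every such family $\mathcal G$, every $n\ge3$ and every density $f$,*
$$E_f\|\tilde f-f\|_1\le C\inf_{g\in\mathcal G}\min\left\{\|f-g\|_1,\ \sqrt{(1+\Delta(f,g))\,\rho_{n,d}}\right\}+C\sqrt{\frac{\log(2N_n)}n}.\tag{4.2}$$

If the model is correct, only the last term remains. If it is wrong, the correction can succeed even when $f$ is far from every member of $\mathcal G$ in $L_1$.

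**Theorem 3.** *There is a universal $d_0$ such that the following holds for $d\ge d_0$, $L\ge1$ and every isotropic log-concave $g$.*

*(a) If $d\le n\le\exp(d^{1/3})$, then $R_n(g,L)\ge c\min\{1,\sqrt{\lambda(g)L\log d/\log n}\}$.*

*(b) If $3\le n\le e^{d/4}$, then $R_n(g,L)\ge c\min\{1,\sqrt{\lambda(g)L/\log n}\}$.*

**Corollary 1.** *Let $g_d$ be isotropic log-concave densities on $\mathbb R^d$ with $\lambda(g_d)\ge\lambda_0>0$.*

*(a) For $d\ge d_0$, $L\ge1$ and $d\le n\le\exp(d^{1/3})$,*
$$R_n(g_d,L)\asymp\min\left\{1,\sqrt{\frac{L\log d}{\log n}}\right\},$$
*with constants depending only on $\lambda_0$.*

*(b) Let $L_d\ge1$. There are sample sizes $n_d=e^{o(d)}$ with $R_{n_d}(g_d,L_d)\to0$ if and only if $L_d=o(d)$.*

Both parts follow from Theorems 2 and 3. For sufficiency in (b), take $n_d=\lceil\exp\sqrt{L_dd}\,\rceil$. By (a), for fixed $L$ and small fixed $\varepsilon$, the sample size needed for error $\varepsilon$ is $d^{\Theta(L/\varepsilon^2)}$ as $d\to\infty$. Without an assumption on the gap, Klartag's bound determines the risk in (a) within a factor of order $\sqrt{\log d}$.

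A spectral gap alone is not enough for these upper bounds.

**Proposition 2.** *For every $n$ there is a finite Gaussian mixture $g$ on $\mathbb R^2$ with $\lambda(g)\ge1/3$ and $R_n(g,1)\ge c$.*

### 4.3 Special cases

For a known start and a bounded Lipschitz correction, an estimator of the simple form (2.1) suffices, provided that the kernel may take negative values. Let $\mathcal B(g)$ be the set of densities $gr$ with $1/2\le r\le3/2$ and $\operatorname{Lip}(r)\le1$.

**Theorem 4.** *Let $g$ be isotropic and log-concave.*

*(a) There is a signed kernel $K$, depending only on $g$ and $n$, for which (2.1) satisfies*
$$\sup_{f\in\mathcal B(g)}E_f\|\hat f-f\|_1\le C\sqrt{\rho_{n,d}/\lambda(g)} .$$

*(b) If $n\le e^d/2$, every estimator $\hat f(x)=n^{-1}\sum_iq(x,X_i)$ with nonrandom $q\ge0$ satisfies*
$$\sup_{f\in\mathcal B(g)}E_f\|\hat f-f\|_1\ge c.$$

Part (b) covers every nonnegative symmetric or asymmetric kernel, with any nonrandom bandwidths and start, even if these are chosen with knowledge of $g$.

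### 4.4 Examples

For positive observations we apply the results to the coordinates $y_j=\log x_j$. This preserves $L_1$ distances. The Fisher information becomes $\int\sum_j(x_j\partial_j\log r)^2f$, the mean squared elasticity of the correction factor.

**Example 1.** The gamma, Weibull, lognormal and Pareto densities are log-concave on the logarithmic scale for all parameter values. This includes densities that are unbounded at zero or have infinite mean on the original scale. A univariate log-concave law of variance one has gap at least $1/12$ (Bobkov, 1999), and the gap of a product is the smallest gap of its factors. Corollary 1 therefore applies to standardized products of these laws.

**Example 2.** The multivariate Burr and Pareto models have, on the logarithmic scale, densities proportional to
$$\exp\Big(\sum_j\tau_jy_j\Big)\Big(1+\sum_je^{\tau_jy_j}\Big)^{-\alpha-d},\qquad\alpha,\tau_j>0.$$
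They are log-concave but not strongly log-concave. Each is a linear image of $d+1$ independent logarithms of gamma variables, so its gap in isotropic coordinates is again at least $1/12$. Theorem 2 continues to apply if such a density is restricted to a convex set, or if any convex interaction term is subtracted from its logarithm.

**Example 3.** Suppose that $\theta$ ranges over a subset of a ball of radius $R$ in $\mathbb R^p$, and that $|g_\theta(x)-g_{\theta'}(x)|\le|\theta-\theta'|G(x)$. Cells of diameter $1/(n\|G\|_1)$ give
$$\log N_n\le p\log(1+4nR\|G\|_1).$$
If $p$, $\log R$ and $\log\|G\|_1$ are bounded by polynomials in $d$, then (4.2) still gives a polynomial sample size for fixed discrepancy and accuracy.

### 4.5 Extensions

Theorem 1 also gives an entropy bound of the order found by Bizeul and Klartag (2025) for the Gaussian law, with the spectral gap as the only parameter.

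**Corollary 2.** *Let $g$ be log-concave with gap $\lambda$, and let $0<\varepsilon\le\lambda^{-1/2}$. The $1$-Lipschitz functions of mean zero under $g$ can be covered by $M$ balls of radius $\varepsilon$ in $L_2(g)$, where*
$$\log M\le(e+\lambda\varepsilon^2d)^{C/(\lambda\varepsilon^2)}.$$

## 5 Concluding remarks

At fixed discrepancy and accuracy, any log-concave start makes the sample size for density estimation polynomial in the dimension. For isotropic starts with gap bounded below, the exponent must grow like $\varepsilon^{-2}$, so high accuracy remains expensive. Our results concern sample size, and we make no claim about computing time. Nor do we claim that (4.2) is sharp when $n$ grows with $d$ fixed.

## 6 Appendix

We use the following published results.

**(F1)** For regular $g$ and smooth $\phi$, bounded with bounded gradient and bounded away from zero,
$$t\,\frac{|\nabla P_t\phi|^2}{P_t\phi}\le P_t(\phi\log\phi)-P_t\phi\log P_t\phi\le t\,P_t\Big(\frac{|\nabla\phi|^2}{\phi}\Big).$$
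See Bakry, Gentil and Ledoux (2014, Theorem 5.5.2). By Herbst's argument, the second inequality gives $P_t(e^{aU})\le\exp\{aP_tU+a^2t\operatorname{Lip}(U)^2\}$ for real $a$ and Lipschitz $U$.

**(F2)** Two log-concave laws at total variation distance at most $1/2$ have spectral gaps within a universal factor of each other (Milman, 2009).

**(F3)** If $X$ has an isotropic log-concave density $g$, then $(E|\langle X,\theta\rangle|^p)^{1/p}\le Cp$ for $|\theta|=1$ and $p\ge1$ (Borell, 1974). Moreover $\|g\|_\infty\le C^d$ (Klartag and Lehec, 2025).

### 6.1 The kernel bound

We prove Proposition 1 in three steps.

*Step 1: an inequality for vector fields.* For a smooth bounded vector field $v$ with bounded derivatives, put
$$Q(v)=\int\big(\|\nabla v\|^2+\langle\nabla^2V\,v,v\rangle\big)g .$$
This is the form studied by Helffer and Sjöstrand (1994) and Sjöstrand (1996). We need only the elementary bound
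$$\int|v|^2g\le2Q(v).\tag{6.1}$$

Let $\delta v=\langle\nabla V,v\rangle-\operatorname{div}v$, so that $\int\langle\nabla u,v\rangle g=\int u\,(\delta v)\,g$. Since $\partial_j\delta v=(\nabla^2V\,v)_j+\delta(\partial_jv)$, two integrations by parts give
$$\int(\delta v)^2g=\int\Big(\sum_{i,j}\partial_iv_j\,\partial_jv_i+\langle\nabla^2V\,v,v\rangle\Big)g\le Q(v).$$
There are no boundary terms, because $\nabla V$ grows at most linearly and $g$ decays exponentially.

Let $m=\int vg$ and $\bar x=\int xg$. By the Cauchy–Schwarz and Poincaré inequalities,
$$|m|^2=\int\langle m,x-\bar x\rangle(\delta v)\,g\le|m|\,Q(v)^{1/2}.$$
The Poincaré inequality and the convexity of $V$ also give $\int|v-m|^2g\le Q(v)$. Together these prove (6.1).

*Step 2: contraction on average.* Drive (3.1) by the same Brownian motion for all $x$. The Jacobian $J_t=\partial Y_t^x/\partial x$ solves
$$\dot J_t=-\nabla^2V(Y_t^x)J_t,\qquad J_0=\mathrm{Id}.$$
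Its operator norm is at most one by convexity. The higher derivatives of the flow solve linear equations with bounded coefficients, so they have deterministic bounds on bounded time intervals. Hence the symmetric matrix $M_t(x)=E[J_t^\top J_t]$ is smooth in $x$ with bounded derivatives.

The Markov property gives $M_{t+s}(x)=E[J_s^\top M_t(Y_s^x)J_s]$. By Itô's formula,
$$\partial_tM_t=\mathcal LM_t-\nabla^2V\,M_t-M_t\nabla^2V .$$
Let $M_t^{(j)}$ be the columns of $M_t$. Integration by parts, convexity and (6.1) yield
$$\frac12\frac d{dt}\int\|M_t\|^2g=-\sum_j\int\Big(\|\nabla M_t^{(j)}\|^2+2\langle\nabla^2V\,M_t^{(j)},M_t^{(j)}\rangle\Big)g\le-\frac12\int\|M_t\|^2g .$$
Thus $\int\|M_t\|^2g\le de^{-t}$, and
$$\int E\|J_t\|^2\,g=\int(\operatorname{tr}M_t)\,g\le\sqrt d\,\Big(\int\|M_t\|^2g\Big)^{1/2}\le de^{-t/2}.$$

For each Brownian path, apply the Poincaré inequality to the coordinates of $x\mapsto Y_t^x$. Taking expectations gives
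$$\iint E|Y_t^x-Y_t^y|^2g(x)g(y)\,dx\,dy\le2de^{-t/2}.$$
Define $w(x)=\int E|Y_t^x-Y_t^y|\,g(y)\,dy$. This function is $1$-Lipschitz and satisfies $\int wg\le\sqrt{2d}\,e^{-t/4}$. Since $g$ is invariant, every Lipschitz $U$ satisfies
$$\Big|P_tU(x)-\int Ug\Big|\le\operatorname{Lip}(U)\,w(x).\tag{6.2}$$

*Step 3: from contraction to square integrability.* This step combines the gradient estimate of Hamilton (1993) with concentration. It is related to the local hypercontractivity of Bakry, Bolley and Gentil (2012).

Let $\phi$ be smooth, constant outside a compact set, with values in $(0,1)$. Put $U=\sqrt{-\log P_{5t}\phi}$. Since $\phi\log\phi\le0$, the first inequality of (F1) gives $5t|\nabla(U^2)|^2\le U^2$. Hence
$$\operatorname{Lip}(U)\le\ell:=(20t)^{-1/2}.$$

Fix $x$ and let $m=P_tU(x)$. From $-U^2\le a^2-2aU$ and the last part of (F1),
$$P_{6t}\phi(x)=P_t(e^{-U^2})(x)\le\exp\{a^2-2am+a^2/5\}.$$
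The choice $a=5m/6$ gives
$$P_{6t}\phi(x)\le e^{-5m^2/6}.\tag{6.3}$$

By the Poincaré and Chebyshev inequalities, $U\le\int Ug+2\ell$ with probability at least $1/2$ under $g$. Put $\beta=\ell(w(x)+2)$. Using (6.2),
$$\int\phi g=\int e^{-U^2}g\ge\tfrac12e^{-(m+\beta)^2}\ge\tfrac12e^{-5m^2/4-5\beta^2}.$$
Combining this with (6.3) gives
$$P_{6t}\phi(x)\le\Gamma\Big(\int\phi g\Big)^{2/3},\qquad\Gamma=2\exp\Big\{\frac{(w(x)+2)^2}{6t}\Big\}.$$

By approximation in $L_1$ of the sum of the two measures, this holds for all Borel $0\le\phi\le1$. Take for $\phi$ the indicator of $\{p_{6t}(x,\cdot)>z\}$, and let $h(z)$ be the probability of this set under $g$. Then $zh(z)\le\Gamma h(z)^{2/3}$, so $h(z)\le\min\{1,(\Gamma/z)^3\}$. Therefore
$$\|p_{6t}(x,\cdot)\|_g^2=\int_0^\infty2z\,h(z)\,dz\le3\Gamma^2,$$
which is (3.2). ∎

### 6.2 Approximation of the correction factor

*Proof of Theorem 1.* By dilation we may assume $\lambda=1$. Put $t=2\log(e+d/k)$. Then $t\ge2$ and $\sqrt{2d}\,e^{-t/4}\le\sqrt{2k}$.

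*Step 1: regular starts.* Let $g$ be regular with gap at least one. Take $w$ from Proposition 1 and put $A'=\{w<3\sqrt k\}$. By (3.2), the operator $1_{A'}P_{6t}$ on $L_2(g)$ has squared Hilbert–Schmidt norm at most $12e^{5k}$.

Let $\Pi$ be the spectral projection of $-\mathcal L$ on $[0,4k]$. Since $\Pi=P_{6t}\,e^{-6t\mathcal L}\Pi$,
$$\|1_{A'}\Pi\|_{HS}^2\le12e^{5k+48tk}.$$
Suppose that $\mathcal T\subset C_b^1$ is a finite-dimensional space on which
$$k\|u1_{A'}\|_g^2>\|u\|_g^2+\mathcal E_g(u)\qquad(u\ne0).\tag{6.4}$$
For $u\in\mathcal T$ we have $\|u-\Pi u\|_g^2\le\mathcal E_g(u)/(4k)\le\|u1_{A'}\|_g^2/4$. Consequently
$$\|1_{A'}\Pi u\|_g\ge\tfrac12\|u1_{A'}\|_g\ge\frac{\|u\|_g}{2\sqrt k}.$$
Summing the squares over an orthonormal basis of $\mathcal T$ gives
$$\dim\mathcal T\le D:=48k\,e^{5k+48tk}.\tag{6.5}$$

*Step 2: general starts.* Let $g_j$ be the density of $(X+\sigma_jZ)/\sqrt{1+\sigma_j^2}$, where $X\sim g$, $Z$ is independent and standard Gaussian, and $\sigma_j\to0$. Then $g_j$ is log-concave, $\lambda(g_j)\ge1$ by tensorization, and $g_j\to g$ in $L_1$.

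Each $g_j$ is regular. Indeed, up to constants and scaling, the derivatives of $\log g_j$ of order at least two are cumulants of the conditional law of $X$ given $X+\sigma_jZ$. That law is $\sigma_j^{-2}$-strongly log-concave, so its central moments are bounded uniformly in the conditioning value.

Let $w_j$ and $A_j'$ correspond to $g_j$ as in Step 1. The $w_j$ are nonnegative and $1$-Lipschitz, and $w_j(0)\le\sqrt{2k}+\int|x|g_j$ is bounded. Along a subsequence they converge locally uniformly to a $1$-Lipschitz $w$. Fatou's lemma gives $\int wg\le\sqrt{2k}$.

Set $\psi=w-\int wg$ and $A=\{\psi<\sqrt k\}$. Every point of $A$ belongs to $A_j'$ for all large $j$. Suppose that (6.4), with $A$ in place of $A'$, holds for $g$ on a finite-dimensional $\mathcal T\subset C_b^1$. On $\mathcal T$, the quadratic forms
$$k\|u1_{A\cap A_j'}\|_{g_j}^2-\|u\|_{g_j}^2-\mathcal E_{g_j}(u)$$
converge to a positive definite form. Hence (6.4) holds for $(g_j,A_j')$ when $j$ is large, and $\dim\mathcal T\le D$. By approximating a basis, the same bound holds for subspaces of $H^1(g)$.

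*Step 3: the space $\mathcal S$.* Let $T$ be the bounded self-adjoint operator on $H^1(g)$ whose quadratic form is $\|u1_A\|_g^2$. By Step 2, its spectral subspace $\mathcal T_0$ for $(1/k,\infty)$ has dimension at most $D$.

Given $u\in H^1(g)$, put $u_0=u-\int ug$, and let $v_0$ be the $H^1(g)$-projection of $u_0$ on $\mathcal T_0$. Then
$$\|(u_0-v_0)1_A\|_g^2\le\frac{\|u_0\|_g^2+\mathcal E_g(u)}k\le\frac{2\mathcal E_g(u)}k .$$
The space $\mathcal S=\{(a+v)1_A:a\in\mathbb R,\ v\in\mathcal T_0\}$ satisfies (3.3) and (3.4). ∎

*Proof of Corollary 2.* Again assume $\lambda=1$. If $u$ is $1$-Lipschitz with mean zero, the Poincaré inequality for $u$ and $u^2$ gives $\|u\|_g\le1$ and $\int u^4g\le5$. The same holds for $\psi$. Therefore
$$\|u1_{A^c}\|_g^2\le k^{-1}\int u^2\psi^2g\le5/k.$$
By (3.4), $u$ lies within $\sqrt{7/k}$ of the unit ball of $\mathcal S$. Take $k=28/\varepsilon^2$, cover that ball by at most $(1+4/\varepsilon)^{\dim\mathcal S}$ balls of radius $\varepsilon/2$, and use (3.3). ∎

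### 6.3 Risk of the estimator

We prove Theorem 2.

*Choice of $c_0$.* Write $\rho=\rho_{n,d}$, $k=k_n$ and $a=\log(e+d/\log n)\ge1$. Then $k=c_0(\log n)/a$ and $\log(e+d/k)\le a+\log(a/c_0)$. Hence
$$k\log(e+d/k)\le c_0\{2+\log(1/c_0)\}\log n .$$
Fix $c_0$ so small that (3.3) gives $\dim\mathcal S\le\sqrt n$ whenever $k\ge1$.

*Selection.* Let $F$ be the true law, and put
$$\xi=\max_{j,l}\big(|\mathbb P_n(B_{jl})-F(B_{jl})|-e_j-e_l\big)_+.$$
Hoeffding's inequality and $\sum\pi_j\le1$ give $P(\xi>z)\le2e^{-2nz^2}$. Thus $E\xi\le\sqrt{\pi/(2n)}$.

Let $\tau_j=\|f-f_j\|_1/2$. Then $D_j\le\tau_j+\xi+2e_j$. If $i$ is the selected index,
$$\tfrac12\|f_i-f_j\|_1=(F_i-F_j)(B_{ij})\le(D_i-e_i+e_j)+(\tau_j+\xi+e_i+e_j).$$
Since $D_i\le D_j$, the right side is at most $2\tau_j+2\xi+4e_j$. Therefore
$$E\|\tilde f-f\|_1\le\min_j\{3\|f-f_j\|_1+8e_j\}+6/\sqrt n.\tag{6.6}$$

Fix $g\in\mathcal G$ and let $g_*$ represent its cell. Since $\|g-g_*\|_1\le2/n$, the candidate $g_*$ gives (4.2) with the first entry of the minimum.

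*Approximation.* For the second entry, write $\Delta=\Delta(f,g)$. We may assume $(1+\Delta)\rho\le c_0$, since the loss is at most $2$. Then $k\ge1$.

We have $g_*\le2g$, and $\lambda(g_*)\asymp\lambda(g)$ by (F2). Hence $u=\sqrt r$ belongs to $H^1(g_*)$, with
$$\|u\|_{g_*}^2\le2,\qquad\mathcal E_{g_*}(u)/\lambda(g_*)\le C\Delta.$$
Let $\psi$, $A$ and $\mathcal S$ be those of $g_*$. We bound three errors.

First, $\int f\log_+r\le H(f|g)+1$. Splitting according to whether $r\le\sqrt n$ gives
$$\|f-u^2g_*\|_1\le\int r(g-\underline g)+\frac2n\le\frac1{\sqrt n}+\frac{2(1+\Delta)}{\log n}+\frac2n .$$

Second, $\operatorname{Var}_g\psi\le C$. As $\int\psi g_*=0$ and $g_*\le2g$, it follows that $|\int\psi g|\le C$, and hence $\int|\psi|g\le C$. Therefore
$$\int_{A^c}u^2g_*\le\frac2{\sqrt k}\int|\psi|f\le\frac2{\sqrt k}\Big(C+\sqrt{\lambda(g_*)}\,W(f,g)\Big).$$

Third, the projection of $u1_A$ on $\mathcal S$ has norm at most $\sqrt2$. By (3.4), some $v$ in the net satisfies
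$$\|(u^21_A-v^2)g_*\|_1\le2\sqrt2\,\|u1_A-v\|_{g_*}\le C\sqrt{(1+\Delta)/k}.$$

Since $1/\log n\le\rho$ and $(1+\Delta)\rho\le1$, each error is at most $C\sqrt{(1+\Delta)\rho}$. Normalizing $v^2g_*$ at most doubles its distance to $f$. If $v=0$, the same is true on replacing $v^2g_*$ by $g_*$.

The net has at most $(1+2\sqrt{2k})^{\sqrt n}$ points, and $k\le\log n$. The candidate just found thus has $e_j^2\le C\rho+C\log(2N_n)/n$. Substitution in (6.6) completes the proof. ∎

### 6.4 Lower bounds

**Lemma 1.** *Let $g$ be a density with gap $\lambda>0$. Suppose that $\Phi\in C_b^1(\mathbb R^d;\mathbb R^m)$ satisfies $|\Phi|\le1$ and, for positive $\alpha,\kappa,\eta$,*
$$\int|\Phi|^2g\ge\alpha,\qquad\int\|\nabla\Phi\|^2g\le\kappa,\qquad\iint\langle\Phi(x),\Phi(y)\rangle^2g(x)g(y)\,dx\,dy\le\eta^2 .$$
*There is $c_\alpha>0$, depending only on $\alpha$, such that $n\eta\le c_\alpha$ and $L\ge1$ imply*
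$$R_n(g,L)\ge c_\alpha\min\{1,\sqrt{\lambda L/\kappa}\}.$$

*Proof.* Let $Z$ be standard Gaussian in $\mathbb R^m$. Put
$$s_Z=\sin\langle Z,\Phi\rangle-\int\sin\langle Z,\Phi\rangle\,g,\qquad f_Z=g(1+as_Z),\qquad a=\tfrac14\min\{1,\sqrt{\lambda L/\kappa}\}.$$
Then $|s_Z|\le2$ and $\|s_Z\|_g\le1$, so $1/2\le f_Z/g\le3/2$. Also $H(f_Z|g)\le a^2$, and $\lambda W(f_Z,g)^2\le a^2$ by the Cauchy–Schwarz and Poincaré inequalities. Finally $E\,I(f_Z|g)\le2a^2\kappa$. By Markov's inequality, $\Delta(f_Z,g)\le L$ with probability at least $1/2$.

The identity
$$E\sin\langle Z,u\rangle\sin\langle Z,v\rangle=e^{-(|u|^2+|v|^2)/2}\sinh\langle u,v\rangle$$
gives $E\|s_Z\|_g^2\ge\alpha/e-\eta$. This is at least $\alpha/4$ if $c_\alpha\le\alpha/10$. Hence $E\int|s_Z|g\ge\alpha/8$. By symmetry of $Z$, every fixed integrable $q$ satisfies
$$E\|f_Z-q\|_1\ge\tfrac12E\|f_Z-f_{-Z}\|_1\ge a\alpha/8 .$$

The matrix $\int\Phi\Phi^\top g$ has Hilbert–Schmidt norm at most $\eta$. Thus $Z\mapsto\|f_Z-q\|_1$ is $a\sqrt\eta$-Lipschitz. Gaussian concentration gives
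$$P\big(\|f_Z-q\|_1\le a\alpha/16\big)\le\exp\{-\alpha^2/(512\eta)\}.$$

Now draw the sample from $f_Z$. The joint law of $Z$ and the sample has density at most $(3/2)^n$ with respect to the law under which the sample comes from $g$ independently of $Z$. For any estimator, therefore,
$$P\big(\|\hat f-f_Z\|_1\le a\alpha/16\big)\le(3/2)^n\exp\{-\alpha^2/(512\eta)\}\le1/4,$$
provided that $c_\alpha$ is small. With probability at least $1/4$, we have both $\Delta(f_Z,g)\le L$ and a loss above $a\alpha/16$. Hence $R_n(g,L)\ge a\alpha/64$. ∎

*Proof of Theorem 3.* Let $X\sim g$. By (F3), $E|X|^4\le Cd^2$. The Paley–Zygmund and Markov inequalities give universal $\alpha>0$ and $b\ge1$ with
$$P(1/2\le|X|/\sqrt d\le b)\ge\alpha.$$
Choose a smooth $\chi$ with values in $[0,1]$ and $|\chi'|\le8$, equal to one on $[1/2,b]$ and to zero outside $[1/4,b+1]$. For an integer $k\ge1$, set
$$\Phi(x)=\chi(|x|/\sqrt d)\,(x/|x|)^{\otimes k}.$$
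Then $\int|\Phi|^2g\ge\alpha$, and
$$\|\nabla\Phi\|^2=(\chi')^2/d+\chi^2k(d-1)/|x|^2\le80k.$$
We apply Lemma 1 with $\kappa=80k$. It remains to bound $\eta$.

(a) We have $|\langle\Phi(x),\Phi(y)\rangle|\le|4\langle x,y/|y|\rangle/\sqrt d|^k$. By (F3) we may take $\eta=(Ck/\sqrt d)^k$. Choose $k=\lceil20\log n/\log d\rceil$, which is at most $21\log n/\log d$. For large $d$ we have $k\le d^{1/3}$, so $\eta\le d^{-k/10}$ and $n\eta\le d^{-1/20}$. The lemma applies.

(b) Let $\theta$ be a unit vector and $0<\tau<1$. The points of the support of $\Phi$ with $\langle x,\theta\rangle^2>(1-\tau^2)|x|^2$ lie in a cylinder of length $2(b+1)\sqrt d$ and radius $\tau(b+1)\sqrt d$. By (F3), its probability is at most $C^d\tau^{d-1}$, which is at most $e^{-d}$ for a small universal $\tau$. We may therefore take $\eta^2=e^{-\tau^2k}+e^{-d}$. With $k=\lceil C\log n\rceil$, and $C$ and $d_0$ large, $n\eta\le c_\alpha$ for $3\le n\le e^{d/4}$. ∎

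*Proof of Proposition 2.* Take pairwise noncollinear unit vectors $\theta_1,\dots,\theta_m$ in $\mathbb R^2$, and $0<\sigma<1$. Let $g_j$ be the centred Gaussian density with variance one along $\theta_j$ and $\sigma^2$ across it. Put $g=m^{-1}\sum_{j=1}^mg_j$, and let $g_0$ be the $N(0,\sigma^2\mathrm{Id})$ density.

The distribution functions of $N(0,1)$ and $N(0,\sigma^2)$ differ by at most $\sqrt{\pi/2}$ times the standard normal density. Integration by parts along $\theta_j$ thus gives
$$\Big|\int ug_j-\int ug_0\Big|^2\le\frac\pi2\,\mathcal E_{g_j}(u).$$
Since $\operatorname{Var}_{g_j}u\le\mathcal E_{g_j}(u)$, we obtain $\int(u-\int ug_0)^2g\le(1+\pi/2)\mathcal E_g(u)$. Hence $\lambda(g)\ge1/3$.

Let $\Psi$ be a smooth map from the circle to the unit ball of $\mathbb R^m$ that equals the $j$th basis vector near $\pm\theta_j$. Put $\Phi(x)=\chi(|x|)\Psi(x/|x|)$. As $\sigma\to0$, the three integrals in Lemma 1 converge. Their limits are respectively a positive universal constant, at most $64$, and at most $1/m$. Choose $m\ge Cn^2$, then $\sigma$ small, and apply the lemma. ∎

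### 6.5 Linear estimators

*Proof of Theorem 4(a).* Recall that $\lambda=\lambda(g)\le1$. If $k_n<1$, take $K(x,y)=g(y)$. Then $\hat f=g$ and the bound is trivial.

Otherwise let $(v_j)$ be an orthonormal basis of the space $\mathcal S$ of Theorem 1 with $k=k_n$. Take
$$K(x,y)=g(y)\sum_jv_j(x)v_j(y).$$
The estimated correction $\hat r$ has as its mean the projection of $r1_A$ on $\mathcal S$. Its integrated variance is at most $3\dim\mathcal S/(2n)$. By (3.4),
$$E\|\hat f-f\|_1\le E\|\hat r-r1_A\|_g+\int_{A^c}f\le\Big(\frac2{\lambda k}+\frac3{2\sqrt n}\Big)^{1/2}+\frac3{2k}.$$
This is at most $C\sqrt{\rho_{n,d}/\lambda}$. ∎

*Proof of Theorem 4(b).* Let $\varepsilon$ be the maximal risk, which we may assume finite. Put $Tf(x)=\int q(x,y)f(y)\,dy$. Jensen's inequality gives $\|Tf-f\|_1\le\varepsilon$ on $\mathcal B(g)$.

Fix $\zeta\in\mathbb R^d$. Let $u$ be $\cos\langle\zeta,\cdot\rangle$ or $\sin\langle\zeta,\cdot\rangle$, and let $a=1/\{4(1+|\zeta|)\}$. Both $g$ and $g\{1+a(u-\int ug)\}$ belong to $\mathcal B(g)$. By linearity,
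$$\|u\,Tg-T(ug)\|_1\le2\varepsilon/a+2\varepsilon\le10\varepsilon(1+|\zeta|).$$
Multiply $u\,Tg-T(ug)$ by $u$, integrate, and add the results for the two choices of $u$. This gives
$$\iint q(x,y)g(y)\{1-\cos\langle\zeta,x-y\rangle\}\,dx\,dy\le20\varepsilon(1+|\zeta|).$$

By (F3) there is a universal $\tau>0$ such that every ball of radius $\tau\sqrt d$ has probability at most $e^{-d}$ under $g$. Average the last inequality over $\zeta\sim N(0,\mathrm{Id}/(\tau^2d))$. Since $q\ge0$ and $1-e^{-1/2}>1/3$,
$$\iint_{|x-y|>\tau\sqrt d}q(x,y)g(y)\,dx\,dy\le60\varepsilon(1+1/\tau).$$

When $f=g$, the left side bounds the expected mass of $\hat f$ outside the balls of radius $\tau\sqrt d$ around the observations. The mass of $g$ outside these balls is at least $1-ne^{-d}\ge1/2$. Hence $\varepsilon\ge1/2-60\varepsilon(1+1/\tau)$, which gives $\varepsilon\ge c$. ∎
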